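\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{Convergence of the extended Ptychographic Iterative Engine without regularization or smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

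\begin{document}
\maketitle

\begin{abstract}
The extended Ptychographic Iterative Engine (ePIE) reconstructs an object and an unknown window by processing one diffraction pattern at a time. It is a stochastic gradient method for a loss that is neither smooth nor coercive. The gradients were known to vanish only when this loss is both regularized and smoothed and the scan positions are sampled independently. We remove these three restrictions. For positive intensities, any nonzero initial guess and standard diminishing step sizes, the loss along unmodified ePIE converges and a scale-invariant norm of its gradient tends to zero almost surely. This holds for independent sampling and for random reshuffling. All nonnegative intensities are covered once an arbitrary positive constant is added to the denominators of the update. The iterates are not assumed to be bounded, and we show that they need not be. We also derive rates, including for constant step sizes and deterministic scan orders.

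\textbf{Keywords:} blind ptychography, extended Ptychographic Iterative Engine, stochastic gradient descent, random reshuffling, nonsmooth optimization.

\textbf{MSC Codes:} 78A46, 90C26, 90C15, 49J52.
\end{abstract}

\section{Introduction}

In ptychography, a localized beam is moved across a specimen and a far-field intensity is recorded at each position. The profile of the beam, called the window, is usually unknown, and the joint recovery of object and window is known as blind ptychography. A standard solver is the extended Ptychographic Iterative Engine (ePIE) \cite{MR09}, the blind version of PIE \cite{RF04}. It underlies many later methods \cite{MJL17,ZDJD}, and related stochastic gradient schemes are used for very large data sets \cite{MTFD}.

Convergence proofs for blind ptychography mostly concern alternating or splitting methods \cite{HLST,CEM,FM}. For recent variants of ePIE, bounds on the residual of a single update are given in \cite{ZDJD}. The strongest global result for ePIE that we know is due to Melnyk \cite[Theorem 3.4]{M23}, who extended his analysis of PIE \cite{M22}. He treats ePIE as stochastic gradient descent for the amplitude loss, with independently sampled positions and step sizes that are reduced according to the size of the current iterate. He shows that the loss converges almost surely. With Tikhonov regularization, the smallest squared gradient among $T$ iterates is $O(T^{-\kappa})$ for some $\kappa<1/2$. If the loss is also smoothed, the gradients tend to zero. For ePIE itself only the first conclusion applies. Smoothing is regarded there as necessary for the last conclusion, and constant step sizes are left as an open problem.

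General results in nonsmooth optimization do not close this gap. The theory for tame functions \cite{DDKL} assumes bounded iterates. It shows that accumulation points are Clarke critical, which does not imply that the gradients at the iterates become small. The rates in \cite{DD,LZSL} require weak convexity, which fails here because the amplitude loss has concave kinks. Functions with such kinks are treated in \cite{AJPT}, but with growing sample sizes and a line search. Whether stochastic methods avoid repulsive kinks is delicate \cite{Sch}. For general definable functions avoidance holds under Gaussian noise but can fail under bounded noise \cite{LH}, and the sampling noise of ePIE takes only finitely many values.

In this paper, we prove convergence with the original normalization of ePIE, without regularization and without smoothing. The scan positions may be sampled independently or processed in sweeps, as is done in practice. The main step shows that the gradients at the iterates vanish although the gradient is a discontinuous function. This is new even for the regularized method of \cite{M23} with its own step sizes. It rests on a monotonicity formula for the loss along the trajectory, combined with a blow-up argument at the scale of one step.

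Section~\ref{sec:prelim} introduces the model and the algorithm. The results are stated in Section~\ref{sec:results}, with two examples on their limits in Section~\ref{sec:examples}. Section~\ref{sec:proofs} contains the proofs and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and the spectral norm, and $\circ$ for the entrywise product. The Fourier matrix has entries $F_{j,k}=e^{-2\pi ijk/d}$, $0\le j,k<d$, so $F^*F=dI$. The shift $S_r$ on $\bb C^d$ may be circular or noncircular. We regard $\bb C^{2d}$ as a real space with the inner product $\ip{\xi}{\xi'}=2\RE(\xi^*\xi')$. With this choice the Wirtinger gradient is the usual gradient. The Clarke subdifferential is denoted by $\partial$, and $\xi$ is critical for $f$ if $0\in\partial f(\xi)$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data, on the fixed parameters introduced below and on the initial guess. They never depend on the step size sequence $(a_t)$, on the number of iterations or on the selected positions.

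\subsection{Mathematical model, losses and gradients}

We follow the setting of \cite{M23}. Let $\cR\subset\bb Z$ be a set of $R$ shifts and let $y_{r,k}\ge0$, $r\in\cR$, $0\le k<d$, be the measured intensities. No noise model is assumed. For a pair $\xi=(z,v)$ of an object and a window, put $\Psi_r=F(z\circ S_rv)$. Fix a distribution $p$ on $\cR$ with $p_{\min}=\min_rp_r>0$, a smoothing parameter $\varepsilon\ge0$ and Tikhonov parameters $\alpha_T,\beta_T\ge0$. The loss is $\cJ=\sum_r\cJ_r$, where
\[
\cJ_r=\cL_r+p_r\alpha_T\norm z^2+p_r\beta_T\norm v^2,\qquad
\cL_r=\sum_k\Big[\sqrt{|\Psi_{r,k}|^2+\varepsilon}-\sqrt{y_{r,k}+\varepsilon}\Big]^2 .
\]
Define the residual $e_r\in\bb C^d$ by
\[
e_{r,k}=\Psi_{r,k}-\sqrt{y_{r,k}+\varepsilon}\,\frac{\Psi_{r,k}}{\sqrt{|\Psi_{r,k}|^2+\varepsilon}},\qquad 0/0:=0 .
\]
The generalized gradient of \cite{M23} is $\nabla\cJ=\sum_r\nabla\cJ_r$ with
\[
\nabla_z\cJ_r=\overline{S_rv}\circ F^*e_r+p_r\alpha_Tz,\qquad
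\nabla_v\cJ_r=S_r^T(\bar z\circ F^*e_r)+p_r\beta_Tv .
\]
For $\varepsilon=0$ it is discontinuous in general.

\subsection{Extended Ptychographic Iterative Engine}

Fix a batch size $K\ge1$. For $i=(r_1,\dots,r_K)\in\cI:=\cR^K$ let
\[
f_i=\frac1K\sum_{l=1}^K\frac{\cJ_{r_l}}{p_{r_l}},\qquad \pi_i=\prod_{l=1}^Kp_{r_l},\qquad\text{so that}\quad \cJ=\sum_i\pi_if_i .
\]
For parameters $\lambda\ge0$ and $\alpha,\beta>0$, define
\[
A=d\norm v_\infty^2+\lambda,\quad B=d\norm z_\infty^2+\lambda,\quad m=\sqrt{AB},\quad
W=\frac1{p_{\min}}\diag\Big(\frac A\alpha I,\frac B\beta I\Big).
\]
These are functions of $\xi$. We study the iteration
\begin{equation}\label{eq:iter}
\xi^{t+1}=\xi^t-a_tW(\xi^t)^{-1}\nabla f_{i_t}(\xi^t),\qquad \xi^t=(z^t,v^t).
\end{equation}
If $K=1$, $p$ is uniform and $\varepsilon=\lambda=\alpha_T=\beta_T=0$, it reads
\[
z^{t+1}=z^t-\frac{\alpha a_t}{d\norm{v^t}_\infty^2}\nabla_z\cL_{i_t}(\xi^t),\qquad
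v^{t+1}=v^t-\frac{\beta a_t}{d\norm{z^t}_\infty^2}\nabla_v\cL_{i_t}(\xi^t).
\]
This is exactly ePIE with step parameters $\alpha a_t$ and $\beta a_t$, see \cite[Section 2.3]{M23}. We consider three ways of selecting the positions.
\begin{itemize}
\item[(I)] \emph{Independent sampling.} The $i_t$ are independent with law $\pi$.
\item[(S)] \emph{Sweeps.} Here $K=1$ and $p$ is uniform. Each block $i_{kR},\dots,i_{kR+R-1}$ is an arbitrary permutation of $\cR$, and $a_t$ is constant on each block.
\item[(RR)] \emph{Random reshuffling.} This is (S) with independent, uniformly distributed permutations.
\end{itemize}
Let $\cF_t$ be the $\sigma$-algebra generated by $i_0,\dots,i_{t-1}$.

\begin{assumption}\label{ass}
We have $\alpha,\beta\in(0,1)$ and $\lambda\ge\max\{\alpha_T,\beta_T\}$. The sequence $a_t\in(0,1]$ is deterministic and nonincreasing. If $\lambda=0$, then $z^0\neq0$, $v^0\ne0$ and $y_{\min}:=\min_{r,k}y_{r,k}>0$.
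\end{assumption}

Without regularization, the substitution $(z,v)\mapsto(sz,v/s)$, $s>0$, preserves the loss and commutes with ePIE, but it changes the Euclidean norm of the gradient. We therefore measure stationarity by
\[
\cG(\xi)=\frac{\norm{\nabla_z\cJ(\xi)}^2}{A(\xi)}+\frac{\norm{\nabla_v\cJ(\xi)}^2}{B(\xi)},
\]
which is invariant under this substitution for $\lambda=0$. For deterministic orders we also use near-stationarity in the spirit of \cite{DD}:
\[
\cG^\circ(\xi)=\inf\Big\{A\norm{z'-z}^2+B\norm{v'-v}^2+\frac{\norm{q_z}^2}A+\frac{\norm{q_v}^2}B\ :\ (q_z,q_v)\in\partial\cJ(z',v')\Big\},
\]
with $A,B$ evaluated at $\xi$. It has the same invariance. Lemma~\ref{l:descent} below implies $\nabla\cJ\in\partial\cJ$, so $\cG^\circ\le\cG$. The graph of $\partial\cJ$ is closed. Hence every accumulation point with $m>0$ of a sequence along which $\cG^\circ\to0$ is critical.

\section{Our contribution}\label{sec:results}

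We begin with a descent lemma in the geometry of the algorithm. Define the local norm and its dual by
\[
|\Delta|_\xi^2=\ip{\Delta}{W(\xi)\Delta},\qquad |g|_{\xi,*}^2=\ip g{W(\xi)^{-1}g}.
\]
Thus $c\,\cG(\xi)\le|\nabla\cJ(\xi)|_{\xi,*}^2\le C\cG(\xi)$.

\begin{lemma}[Descent lemma in the local norm]\label{l:descent}
Let $\lambda\ge\max\{\alpha_T,\beta_T\}$ and $m_*>0$. There is $C$, depending on $m_*$, such that the following hold for all $r\in\cR$, all $\xi$ with $m(\xi)\ge m_*$ and all $\Delta$, where $\varkappa=|\Delta|_\xi/m(\xi)$.
\begin{enumerate}
\item $|\nabla\cJ_r(\xi)|_{\xi,*}^2\le C\cJ_r(\xi)$ and $\cJ(\xi)\le Cm(\xi)^2$.
\item $\cJ_r(\xi+\Delta)\le\cJ_r(\xi)+\ip{\nabla\cJ_r(\xi)}\Delta+C(1+\varkappa)^2|\Delta|_\xi^2$.
\item $|\cJ_r(\xi+\Delta)^{1/2}-\cJ_r(\xi)^{1/2}|\le C(1+\varkappa)|\Delta|_\xi$.
\item $\norm{W(\xi+\Delta)^{1/2}W(\xi)^{-1/2}-I}\le C\varkappa$.
\item If $\varepsilon>0$, then $|\nabla\cJ_r(\xi+\Delta)-\nabla\cJ_r(\xi)|_{\xi,*}\le C(1+\varkappa)^2|\Delta|_\xi$.
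\end{enumerate}
\end{lemma}

By claim 1, every step of \eqref{eq:iter} has $\varkappa\le C$, however large the iterate is. So the quartic terms of \cite[Lemma 3.1]{M23} need no further reduction of the step size. The main result uses the conditions
\begin{equation}\label{eq:RM}
\sum_ta_t=\infty,\qquad\sum_ta_t^2<\infty .
\end{equation}

\begin{theorem}[Independent sampling]\label{t:iid}
Let $\varepsilon,\alpha_T,\beta_T\ge0$, let Assumption~\ref{ass} hold and use (I).
\begin{enumerate}
\item For every $T\ge1$,
\[
\sum_{t<T}a_t\,\bb E\,\cG(\xi^t)\le C\Big(1+\sum_{t<T}a_t^2\Big).
\]
\item Under \eqref{eq:RM}, almost surely $\cJ(\xi^t)$ converges and $\min_{t<T}\cG(\xi^t)=o\big(1/\sum_{t<T}a_t\big)$.
\item If \eqref{eq:RM} holds and $a_{t+1}/a_t\to1$, then $\cG(\xi^t)\to0$ almost surely.
\end{enumerate}
\end{theorem}

If $\alpha_T,\beta_T>0$, the iterates lie in a deterministic bounded set by Lemma~\ref{l:apriori}. Then $\cG$ may be replaced by $\norm{\nabla\cJ}^2$, the quantity in \cite[Theorem 3.4]{M23}. Claim 2 there needs regularization, and claim 3 needs both regularization and smoothing. Here neither is needed, and no genericity of the data or of the initial guess is assumed.

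The choice $a_t=(t+3)^{-1/2}/\ln(t+3)$ gives the almost sure rate $o(T^{-1/2}\ln T)$. For constant $a_t=a\in(0,1]$, claim 1 gives
\begin{equation}\label{eq:const}
\frac1T\sum_{t<T}\bb E\,\cG(\xi^t)\le C\Big(\frac1{aT}+a\Big)\qquad\text{for all }T\ge1 .
\end{equation}
This covers the constant step sizes left open in \cite{M23}, with no restriction on the time horizon. Taking $a=T^{-1/2}$ yields the rate $O(T^{-1/2})$.

For $\lambda=0$ there is also a Euclidean interpretation. After rescaling so that $\norm z_\infty=\norm v_\infty$, we have $\norm{\nabla\cJ}^2=m\cG$. Lemma~\ref{l:apriori} gives $m(\xi^t)^2\le C(1+\sum_{s<t}a_s)$. Under \eqref{eq:RM}, the smallest squared Euclidean gradient of the rescaled iterates is therefore $o((\sum_{t<T}a_t)^{-1/2})$ almost surely.

Next we turn to sweeps, which \cite{M23} does not cover.

\begin{theorem}[Sweeps]\label{t:sweep}
Let $\varepsilon,\alpha_T,\beta_T\ge0$, let Assumption~\ref{ass} hold and use (S).
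\begin{enumerate}
\item For every $T\ge1$ and all choices of the permutations,
\[
\sum_{k<T}a_{kR}\,\cG^\circ(\xi^{kR})\le C\Big(1+\sum_{k<T}a_{kR}^2\Big).
\]
If $\varepsilon>0$, then also $\sum_{k<T}a_{kR}\,\cG(\xi^{kR})\le C(1+\sum_{k<T}a_{kR}^3)$.
\item Under \eqref{eq:RM}, $\cJ(\xi^t)$ converges and $\cG^\circ(\xi^{kR})\to0$.
\item Under (RR), \eqref{eq:RM} and $a_{t+1}/a_t\to1$, we have $\cG(\xi^{kR})\to0$ almost surely.
\end{enumerate}
\end{theorem}

With smoothing and $a_t=T^{-1/3}$, claim 1 gives the deterministic rate $O(T^{-2/3})$. This is the order known for shuffling methods with globally Lipschitz gradients \cite{MKR,NTPND}.

Finally, smoothing can be dropped from \cite[Theorem 3.4]{M23} without changing its step sizes. These have the form $\mu\mu_t^{\max}$ for $z$ and $\nu\mu_t^{\max}$ for $v$, with $\mu,\nu\in(0,1]$ and
\begin{equation}\label{eq:old}
\mu_t^{\max}=\min\big\{(1+t)^{\kappa-1}\omega_1(\xi^t)^{-1},\ \omega_2(\xi^t)\big\},\qquad 0\le\kappa<\tfrac12 .
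\end{equation}
Here $\omega_1(\xi)=\big(10d\norm\xi^2+3\sqrt{d\norm y_1}+3\max\{\alpha_T,\beta_T\}\big)^{1/(1-\theta)}$ with $0<\theta<1$. The function $\omega_2$ is positive and bounded away from zero on bounded sets.

\begin{corollary}\label{c:old}
Let $\alpha_T,\beta_T>0$ and $\varepsilon\ge0$. Stochastic gradient descent with sampling (I) and step sizes \eqref{eq:old} satisfies $\norm{\nabla\cJ(\xi^t)}\to0$ almost surely.
\end{corollary}

\subsection{Constant step sizes and unbounded iterates}\label{sec:examples}

Both examples concern unmodified ePIE. The first shows that the term of order $a$ in \eqref{eq:const} cannot be improved.

\begin{example}
Take $d=1$, two circular shifts with $\sqrt{y_r}=b_r\in\{1,3\}$, sampling (I), and $z^0=v^0=\sqrt2$. Let both step parameters equal $\eta\le1/16$. Then $z^t=v^t$, and $X_t=(z^t)^2$ satisfies
\[
X_{t+1}=X_t-2\eta(X_t-b_{i_t})+\eta^2(X_t-b_{i_t})^2/X_t,\qquad \cG(\xi^t)=8(X_t-2)^2 .
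\]
By induction, $X_{t+1}$ lies between $X_t$ and $b_{i_t}$, so $X_t\in[1,3]$ and the last term of the recursion is at most $4\eta^2$. Hence $X_t-2$ stays within $2\eta$ of the process $D_{t+1}=(1-2\eta)D_t+2\eta(b_{i_t}-2)$, $D_0=0$. Its variance tends to $\eta/(1-\eta)$. Therefore $\liminf_t\bb E\,\cG(\xi^t)\ge8(\sqrt\eta-2\eta)^2\ge2\eta$.
\end{example}

The second example shows that boundedness of the iterates can fail, even up to scaling. Results that assume it thus do not apply to ePIE in general.

\begin{example}
Take $d=3$, noncircular shifts $\cR=\{0,1\}$, $y_0=(49,1,1)$ and $y_1=(1,1,1)$. The exit waves are $\psi_0=(z_0v_0,z_1v_1,z_2v_2)$ and $\psi_1=(0,z_1v_0,z_2v_1)$. For every $\eta>0$ we can realize $\psi_0=(3,2,2)$ and $\psi_1=(0,1,\eta)$, so $\inf\cJ=0$.

The infimum is not attained. Matching $y_0$ requires $\norm{\psi_0}^2=17$ and $|\sum_j\psi_{0,j}|^2=49>2\cdot17$, so no entry of $z$ or $v$ can vanish. Matching $y_1$ requires $z_1v_0z_2v_1=0$.

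A locally Lipschitz semialgebraic function has finitely many Clarke critical values \cite{BDLS}. So all critical values of $\cJ$ exceed some $J_*>0$. Fix $(a_t)$ satisfying \eqref{eq:RM}, use (S), and start at one of the points above. Inequalities \eqref{eq:gap} and \eqref{eq:env} below give $\sup_k\cJ(\xi^{kR})\le C'\cJ(\xi^0)$. The constant $C'$ does not depend on $\eta$, because the bound $m_0$ of Lemma~\ref{l:apriori} does not. For small $\eta$ the loss thus stays below $J_*$. If $\norm{z^{kR}}\norm{v^{kR}}$ had a bounded subsequence, rescaling and Theorem~\ref{t:sweep} would produce a critical point with value at most $J_*$. Hence $\norm{z^{kR}}\norm{v^{kR}}\to\infty$.
\end{example}

\section{Proofs}\label{sec:proofs}

In the one-step and one-sweep inequalities below, the constants depend on the initial guess only through a lower bound for $m$.

\subsection{Derivation of the descent lemma}

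\begin{proof}[Proof of Lemma~\ref{l:descent}]
From the definitions, $\norm{e_r}^2\le\cL_r\le\norm{\Psi_r}^2+\norm y_1$. Also $\norm z^2\le B$, $\norm v^2\le A$ and $\norm{\Psi_r}^2\le A\norm z^2$. Since $\alpha_T\le A$ and $\beta_T\le B$, we get $\cJ\le C(m^2+1)\le Cm^2$. By the Cauchy--Schwarz inequality and $p_r\alpha_T\le\lambda$,
\begin{equation}\label{eq:gradbound}
\norm{\nabla_z\cJ_r}^2\le\big(\sqrt d\norm v_\infty\norm{e_r}+p_r\alpha_T\norm z\big)^2\le A\big(\norm{e_r}^2+p_r\alpha_T\norm z^2\big).
\end{equation}
The bound for $v$ is symmetric, which proves claim 1.

Write $\Delta=(u,h)$. Then $\Psi_r(\xi+\Delta)-\Psi_r(\xi)=\ell+q$ with $\ell=F(u\circ S_rv+z\circ S_rh)$ and $q=F(u\circ S_rh)$. We have
\begin{equation}\label{eq:lq}
\norm\ell\le C|\Delta|_\xi,\qquad\norm q\le\sqrt d\norm u\norm h\le\frac{C|\Delta|_\xi^2}m,\qquad\alpha_T\norm u^2+\beta_T\norm h^2\le C|\Delta|_\xi^2 .
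\end{equation}
The function $\zeta\mapsto\sqrt{|\zeta|^2+\varepsilon}$ is convex. Expanding the squares in $\cL_r$ and applying the subgradient inequality gives the classical majorization behind Error Reduction (compare \cite[Section 2.2]{ZDJD}):
\[
\cL_r(\xi+\Delta)\le\cL_r(\xi)+2\RE\big(e_r^*(\ell+q)\big)+\norm{\ell+q}^2 .
\]
Here $2\RE(e_r^*\ell)=\ip{\nabla\cL_r}\Delta$ and $\norm{e_r}\le Cm$, so \eqref{eq:lq} yields claim 2. Claim 3 also follows from \eqref{eq:lq}, because $\cJ_r^{1/2}$ is a $1$-Lipschitz function of $(\Psi_r,\sqrt{p_r\alpha_T}z,\sqrt{p_r\beta_T}v)$.

For claim 4, note that $|A(\xi+\Delta)^{1/2}-A(\xi)^{1/2}|\le\sqrt d\norm h\le C\varkappa A(\xi)^{1/2}$, and likewise for $B$.

For claim 5, let primes denote values at $\xi+\Delta$. If $\varepsilon>0$, then $e_r$ is a Lipschitz function of $\Psi_r$, so $\norm{e_r'-e_r}\le C(1+\varkappa)|\Delta|_\xi$. Moreover,
\[
\norm{\nabla_z\cJ_r'-\nabla_z\cJ_r}\le\sqrt{A'}\norm{e_r'-e_r}+\sqrt d\norm h\norm{e_r}+\alpha_T\norm u .
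\]
Divide by $\sqrt A$ and use claim 4 and $\norm{e_r}\le Cm$. The window component is symmetric.
\end{proof}

We record a local form of the lemma. By claim 4 there is $c_0>0$ such that all $\xi'$ in the ball $U(\xi)=\{\xi':|\xi'-\xi|_\xi\le c_0m(\xi)\}$ satisfy
\begin{equation}\label{eq:metric}
\tfrac12W(\xi)\preceq W(\xi')\preceq2W(\xi),\qquad\norm{W(\xi)W(\xi')^{-1}-I}\le C\frac{|\xi'-\xi|_\xi}{m(\xi)} .
\end{equation}
In particular $m(\xi')\ge m(\xi)/2$. Applying the lemma with $m_*/2$, we obtain for $\xi',\xi''\in U(\xi)$
\begin{align}
\cJ_r(\xi'')&\le\cJ_r(\xi')+\ip{\nabla\cJ_r(\xi')}{\xi''-\xi'}+C|\xi''-\xi'|_\xi^2,\label{eq:semi}\\
|\nabla\cJ_r(\xi')|_{\xi,*}&\le C\big(\cJ(\xi)^{1/2}+|\xi'-\xi|_\xi\big).\label{eq:locgrad}
\end{align}

\subsection{A priori bounds and rates for independent sampling}

The next lemma replaces Tikhonov regularization. It does not bound the iterates, but it bounds the loss on average over time. Put $Q(\xi)=(\norm z^2+\lambda)(\norm v^2+\lambda)$ and note that $m^2\le d^2Q$.

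\begin{lemma}\label{l:apriori}
Under Assumption~\ref{ass}, the following hold for every sequence of indices.
\begin{enumerate}
\item $m(\xi^t)\ge m_0>0$, where $m_0=\lambda$ if $\lambda>0$, and otherwise
\[
m_0=\min\big\{\norm{z^0}\norm{v^0},\ (1-\alpha)(1-\beta)\sqrt{y_{\min}}\big\}.
\]
\item $Q(\xi^{t+1})\le Q(\xi^t)+Ca_t-ca_tf_{i_t}(\xi^t)$.
\item If $\alpha_T,\beta_T>0$, then $\norm{\xi^t}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one step $(z,v)\mapsto(z^+,v^+)$ with step size $a$ and index $i=(r_1,\dots,r_K)$. With $c_l=p_{\min}/(Kp_{r_l})$ we have $\sum_lc_l\le1$ and
\[
z^+=z-\frac{\alpha a}A\sum_lc_l\nabla_z\cJ_{r_l},\qquad z^*\nabla_z\cJ_r=\Psi_r^*e_r+p_r\alpha_T\norm z^2\in\bb R .
\]
The formulas for $v$ are symmetric.

Claim 1 is clear for $\lambda>0$, so let $\lambda=0$. Since $\Psi_r^*e_r\le\norm{\Psi_r}^2\le A\norm z^2$, we get $z^*z^+\ge(1-\alpha)\norm z^2$. Thus $\norm{z^+}\ge(1-\alpha)\norm z$, and similarly $\norm{v^+}\ge(1-\beta)\norm v$. If $\norm z\norm v\le\sqrt{y_{\min}}$, then $|\Psi_{r,k}|^2\le y_{r,k}$ for all $r,k$. In this case $\Psi_r^*e_r\le0$ and neither norm decreases. By induction, $m(\xi^t)\ge\norm{z^t}\norm{v^t}\ge m_0$.

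For claim 2, let $Y=\sum_{r,k}(y_{r,k}+\varepsilon)$. Then $\norm{\Psi_r-e_r}^2\le Y$ and $\norm{\Psi_r}^2\ge\cL_r-Y$, so
\[
2\Psi_r^*e_r=\norm{\Psi_r}^2+\norm{e_r}^2-\norm{\Psi_r-e_r}^2\ge\norm{e_r}^2+\cL_r-2Y .
\]
Together with \eqref{eq:gradbound}, this gives
\[
2z^*\nabla_z\cJ_r\ge A^{-1}\norm{\nabla_z\cJ_r}^2+\cL_r+p_r\alpha_T\norm z^2-2Y .
\]
We expand $\norm{z^+}^2$ and use Jensen's inequality and $\alpha a\le1$ to obtain
\begin{equation}\label{eq:norm}
\norm{z^+}^2\le\norm z^2+\frac{\alpha a}A(2Y-X_z),\qquad X_z=\sum_lc_l\big(\cL_{r_l}+p_{r_l}\alpha_T\norm z^2\big).
\end{equation}
The symmetric inequality holds for $v$, and $X_z+X_v\ge p_{\min}f_i$. In particular, $\norm{v^+}^2\le\norm v^2+2aY/B$. Add $\lambda$ to this bound and to \eqref{eq:norm}, and multiply them. Since $\norm z^2+\lambda\le B$ and $A/d\le\norm v^2+\lambda\le A$, we find
\[
Q(z^+,v^+)\le Q(z,v)+4aY+4a^2Y^2/m_0^2-\alpha aX_z/d .
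\]
Averaging with the symmetric inequality proves claim 2.

For claim 3, note that $X_z\ge p_{\min}\alpha_T\norm z^2$. By \eqref{eq:norm}, $\norm z^2$ does not increase once it exceeds $2Y/(p_{\min}\alpha_T)$, and it never increases by more than $2Y/\lambda$. The same argument applies to $v$.
\end{proof}

\begin{proof}[Proof of claims 1 and 2 of Theorem~\ref{t:iid}]
By Lemma~\ref{l:descent}, the step $\Delta^t=\xi^{t+1}-\xi^t$ satisfies
\begin{equation}\label{eq:step}
|\Delta^t|_{\xi^t}^2\le Ca_t^2f_{i_t}(\xi^t)\le Ca_t^2\cJ(\xi^t)\le Cm(\xi^t)^2 .
\end{equation}
So $\varkappa\le C$, and claim 2 of that lemma gives
\begin{equation}\label{eq:cond}
\bb E[\cJ(\xi^{t+1})\mid\cF_t]\le(1+Ca_t^2)\cJ(\xi^t)-ca_t\cG(\xi^t).
\end{equation}
Lemma~\ref{l:apriori} gives $\bb E[Q(\xi^{t+1})\mid\cF_t]\le Q(\xi^t)+Ca_t-ca_t\cJ(\xi^t)$. Let $V_t=\cJ(\xi^t)+C_1a_tQ(\xi^t)$ with $C_1$ sufficiently large. Since $a_{t+1}\le a_t$,
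\[
\bb E[V_{t+1}\mid\cF_t]\le V_t-ca_t\cG(\xi^t)+Ca_t^2 .
\]
Taking expectations and summing proves claim 1.

For claim 2 we argue as in \cite{LY,M22,M23}. The Robbins--Siegmund theorem \cite{RS}, applied to \eqref{eq:cond}, shows that almost surely $\cJ(\xi^t)$ converges and $\sum_ta_t\cG(\xi^t)<\infty$. For any $T_0<T$,
\[
\min_{t<T}\cG(\xi^t)\sum_{T_0\le t<T}a_t\le\sum_{t\ge T_0}a_t\cG(\xi^t).
\]
Letting $T\to\infty$ and then $T_0\to\infty$ gives the rate.
\end{proof}

\subsection{Convergence for sweeps}

For $\varepsilon=0$, the gradients collected in a sweep need not sum to approximately $\nabla\cJ$. We therefore use a different Lyapunov function. The idea comes from the Moreau envelope analysis for weakly convex functions \cite{DD,LZSL}. Since our kinks are concave, we use the upper envelope \cite{LL}, taken in the local norm.

Let $\rho\in(0,1]$ be small. For $m(\xi)\ge m_0$ define
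\[
\Phi(\xi)=\max_{\xi'\in U(\xi)}\Big\{\cJ(\xi')-\frac1{2\rho}|\xi'-\xi|_\xi^2\Big\}.
\]
By \eqref{eq:semi}, $\cJ-C|\cdot|_\xi^2$ is concave on $U(\xi)$. So for small $\rho$ there is a unique maximizer $\hat\xi=\xi+D(\xi)$, and
\begin{equation}\label{eq:strong}
\cJ(\xi')-\frac1{2\rho}|\xi'-\xi|_\xi^2\le\Phi(\xi)-\frac1{4\rho}|\xi'-\hat\xi|_\xi^2,\qquad\xi'\in U(\xi).
\end{equation}
Taking $\xi'=\xi$ here and using \eqref{eq:semi} once more, we get
\[
\frac1{4\rho}|D|_\xi^2\le\Phi-\cJ\le|\nabla\cJ|_{\xi,*}|D|_\xi .
\]
Consequently, with constants independent of $\rho$,
\begin{equation}\label{eq:gap}
|D|_\xi\le C\rho\sqrt\cJ\le C\rho\, m,\qquad\frac1{4\rho}|D|_\xi^2\le\Phi-\cJ\le C\sqrt\cJ\,|D|_\xi\le C\cJ .
\end{equation}
For small $\rho$ the maximizer is thus interior, so $W(\xi)D/\rho\in\partial\cJ(\hat\xi)$. Once $\rho$ is fixed, this gives $\cG^\circ(\xi)\le C|D(\xi)|_\xi^2$.

\begin{lemma}\label{l:sweep}
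There is $\rho>0$ such that every sweep $\xi_0,\dots,\xi_R$ of \eqref{eq:iter} with step size $a\le1$ satisfies
\begin{align}
Q(\xi_R)&\le Q(\xi_0)+Ca-ca\cJ(\xi_0),\label{eq:Qsweep}\\
\Phi(\xi_R)&\le\Phi(\xi_0)-ca|D(\xi_0)|_{\xi_0}^2+Ca^2\cJ(\xi_0),\label{eq:env}\\
\cJ(\xi_R)&\le\cJ(\xi_0)-ca\,\cG(\xi_0)+Ca^3\cJ(\xi_0)\qquad\text{if }\varepsilon>0.\label{eq:smooth}
\end{align}
\end{lemma}

\begin{proof}
Let $r_0,\dots,r_{R-1}$ be the order and put $J=\cJ(\xi_0)$. By \eqref{eq:step} and claim 3 of Lemma~\ref{l:descent}, for every $r$,
\begin{equation}\label{eq:sqrt}
|\cJ_r(\xi_{j+1})^{1/2}-\cJ_r(\xi_j)^{1/2}|\le Ca\,\cJ_{r_j}(\xi_j)^{1/2}.
\end{equation}
This implies $\cJ(\xi_j)\le CJ$, $|\cJ_r(\xi_j)-\cJ_r(\xi_0)|\le CaJ$ and $J\le C\sum_j\cJ_{r_j}(\xi_j)$. The last bound and Lemma~\ref{l:apriori} give \eqref{eq:Qsweep}.

The quantities $\Phi(\xi_R)$, $\cJ(\xi_R)$, $|D(\xi_0)|_{\xi_0}^2$ and $\cG(\xi_0)$ are all at most $CJ$. Hence \eqref{eq:env} and \eqref{eq:smooth} hold for $a$ above any fixed threshold after enlarging $C$. We may therefore assume that $a$ is small. Until $\rho$ is fixed below, no constant depends on $\rho$.

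Write $|\cdot|$ for $|\cdot|_{\xi_0}$, and put $W=W(\xi_0)$, $D=D(\xi_0)$, $\Delta=\xi_R-\xi_0$ and $g_j=R\nabla\cJ_{r_j}(\xi_j)$. By induction, using \eqref{eq:step}, \eqref{eq:metric} and $\sqrt J\le Cm(\xi_0)$, we have $\xi_j\in U(\xi_0)$ and
\[
|\xi_j-\xi_0|\le Ca\sqrt J,\qquad\norm{WW(\xi_j)^{-1}-I}\le Ca,\qquad|g_j|_{\xi_0,*}\le C\sqrt J .
\]
It follows that
\begin{equation}\label{eq:Delta}
\Big|\Delta+aW^{-1}\sum_jg_j\Big|\le Ca^2\sqrt J .
\end{equation}

If $\varepsilon>0$, claim 5 of Lemma~\ref{l:descent} allows us to replace $\sum_jg_j$ by $R\nabla\cJ(\xi_0)$ in \eqref{eq:Delta}. With $G=|\nabla\cJ(\xi_0)|_{\xi_0,*}$, inequality \eqref{eq:semi} then gives
\[
\cJ(\xi_R)\le J-aRG^2+Ca^2G\sqrt J+Ca^2G^2+Ca^4J .
\]
Young's inequality yields \eqref{eq:smooth} for small $a$.

Now let $\varepsilon\ge0$. Apply \eqref{eq:semi} with $\xi'=\xi_j$ and $\xi''=\xi_0+D$, and sum over $j$. Since $\cJ(\xi_0+D)-J\ge|D|^2/(2\rho)$,
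\[
\sum_j\ip{g_j}D\ge R\big[\cJ(\xi_0+D)-J\big]-C|D|^2-CaJ\ge\Big(\frac1{2\rho}-C\Big)|D|^2-CaJ .
\]
With \eqref{eq:Delta} and $|D|\le C\sqrt J$, this gives
\begin{equation}\label{eq:align}
\ip D{W\Delta}\le-a\Big(\frac1{2\rho}-C\Big)|D|^2+Ca^2J .
\end{equation}
Let $\xi'=\xi_R+D(\xi_R)$. By \eqref{eq:gap}, $|\xi'-\xi_0|\le C(a+\rho)m(\xi_0)$, so $\xi'\in U(\xi_0)$ for small $a$ and $\rho$. Put $E=\xi'-\xi_0-D$. Using \eqref{eq:strong} at $\xi_0$ and $|\cdot|_{\xi_R}^2\ge(1-Ca)|\cdot|^2$, we obtain for small $a$
\begin{align*}
2\rho\big[\Phi(\xi_R)-\Phi(\xi_0)\big]&\le|D+E|^2-\tfrac12|E|^2-(1-Ca)|D+E-\Delta|^2\\
&\le2\ip D{W\Delta}+Ca|D|^2+4|\Delta|^2 .
\end{align*}
The second line uses $2\ip E{W\Delta}\le\frac14|E|^2+4|\Delta|^2$. Insert \eqref{eq:align} and $|\Delta|^2\le Ca^2J$, and fix $\rho$ small enough. This proves \eqref{eq:env}.
\end{proof}

\begin{proof}[Proof of claims 1 and 2 of Theorem~\ref{t:sweep}]
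Add a large multiple of $a$ times \eqref{eq:Qsweep} to \eqref{eq:env}. This cancels the term $Ca^2\cJ$. Since the step sizes are nonincreasing, summing over the sweeps gives the first bound of claim 1. The second follows in the same way from \eqref{eq:smooth} and $a^2$ times \eqref{eq:Qsweep}.

Assume \eqref{eq:RM}, and let $\Phi_k$, $J_k$, $|D_k|$ be the values at $\xi^{kR}$. Since $J_k\le\Phi_k$, inequality \eqref{eq:env} shows that $\Phi_k$ converges and $\sum_ka_{kR}|D_k|^2<\infty$. So the loss is bounded, and by \eqref{eq:sqrt} it changes by at most $C'a_t$ in step $t$, for some $C'<\infty$. By \eqref{eq:gap}, the gap $\Gamma_k=\Phi_k-J_k$ satisfies $\sum_ka_{kR}\Gamma_k^2<\infty$.

Suppose that $\Gamma_k\ge2\eta>0$ for some large $k$. As $\Phi_k$ is a Cauchy sequence, $\Gamma_l\ge\eta$ for all $l\ge k$ with $\sum_{k\le j<l}a_{jR}\le\eta/(2RC')$. Then $\sum_{l\ge k}a_{lR}\Gamma_l^2\ge\eta^3/(2RC')$, which is impossible for large $k$. Hence $\Gamma_k\to0$. Thus $\cJ(\xi^t)$ converges, and $|D_k|\to0$ by \eqref{eq:gap}.
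\end{proof}

\subsection{Vanishing of a discontinuous gradient}

It remains to prove the third claims. The argument of \cite{M23} uses Lipschitz continuity to show that a large gradient stays large for many iterations. For $\varepsilon=0$, a single step may cross a kink and destroy the gradient. We show instead that from a point with a large gradient, the loss drops by a fixed amount with probability bounded from below, however small the steps are. This cannot happen infinitely often if the loss converges. This last step is familiar from nonconvergence results such as \cite{Pem}.

The proof has three parts. The first shows that a linear decrease of the loss persists once it has started. The second finds finitely many indices that start such a decrease. The third combines them.

\subsubsection{A monotonicity formula}

For $M\ge1$ let $\cK_M=\{\xi:m(\xi)\ge1/M,\ \cJ(\xi)\le M\}$. Around $\xi\in\cK_M$ we use the coordinates $x=W(\xi)^{1/2}(\xi'-\xi)$ and the norm $|x|=\ip xx^{1/2}$. Put
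\[
\tilde f_i(x)=f_i(\xi')-f_i(\xi),\qquad g_i(x)=W(\xi)^{-1/2}\nabla f_i(\xi'),\qquad P(x)=W(\xi)W(\xi')^{-1},
\]
and $\tilde f=\sum_i\pi_i\tilde f_i$. By \eqref{eq:metric}--\eqref{eq:locgrad}, there is $\Lambda=\Lambda(M)\ge1$ such that for $|x|,|x'|\le1/\Lambda$,
\begin{equation}\label{eq:H}
\begin{gathered}
\tilde f_i(x')\le\tilde f_i(x)+\ip{g_i(x)}{x'-x}+\Lambda|x'-x|^2,\\
|g_i(x)|\le\Lambda,\qquad\norm{P(x)-I}\le\Lambda|x| .
\end{gathered}
\end{equation}
In particular, the $\tilde f_i$ are $3\Lambda$-Lipschitz on this ball. Started at $\xi$ with steps $b_0\ge b_1\ge\dots>0$, the iteration becomes
\[
x_0=0,\qquad x_{n+1}=x_n-b_nP(x_n)g_{i_n}(x_n).
\]
Let $s_n=\sum_{j<n}b_j$. Each step has length at most $2\Lambda b_n$, so the iterates stay in the ball while $s_n\le\sigma_0:=1/(2\Lambda^2)$. We define the accumulated decrease, its normalization and the discrepancy of the indices by
\[
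H_n=-\sum_{j<n}b_j\tilde f(x_j),\qquad\Theta_n=\frac{H_n}{s_n^2},\qquad
\delta_n=\max_{l\le n}\max_{i\in\cI}\Big|\sum_{j<l}b_j(1_{\{i_j=i\}}-\pi_i)\Big| .
\]

\begin{lemma}\label{l:mono}
There is $C_M$ such that for all $\xi\in\cK_M$, all indices and all $n\ge1$ with $s_n\le\sigma_0$,
\[
\Theta_{n+1}\ge\Theta_n-C_Mb_n\Big(1+\frac{\delta_n+b_0}{s_{n+1}^2}\Big).
\]
\end{lemma}

\begin{proof}
Constants may depend on $M$. We use a time-reversed, discrete form of the evolution variational inequality for convex gradient flows \cite{AGS}. For $|x'|\le2\Lambda s_n$ and $j<n$, \eqref{eq:H} gives
\begin{align*}
\tfrac12|x_{j+1}-x'|^2-\tfrac12|x_j-x'|^2&\ge b_j\ip{P(x_j)g_{i_j}(x_j)}{x'-x_j}\\
&\ge b_j\big[\tilde f_{i_j}(x')-\tilde f_{i_j}(x_j)\big]-Cb_js_n^2 .
\end{align*}
Sum over $j<n$. The sequence $j\mapsto\tilde f_i(x')-\tilde f_i(x_j)$ has size and total variation at most $Cs_n$. By summation by parts, replacing $\tilde f_{i_j}$ with $\tilde f$ therefore costs at most $Cs_n\delta_n$. Hence
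\[
\tfrac12|x_n-x'|^2-\tfrac12|x'|^2\ge s_n\tilde f(x')+H_n-C(s_n^3+s_n\delta_n).
\]
Add the cases $x'=0$ and $x'=x_n$. The left-hand sides cancel, which leaves
\[
-\tilde f(x_n)\ge\frac{2H_n}{s_n}-C(s_n^2+\delta_n).
\]
Since $H_{n+1}=H_n-b_n\tilde f(x_n)$ and $s_n^2+2b_ns_n=s_{n+1}^2-b_n^2$, we get
\[
H_{n+1}\ge\Theta_n(s_{n+1}^2-b_n^2)-Cb_n(s_n^2+\delta_n).
\]
Divide by $s_{n+1}^2$ and use $|\Theta_n|\le C$.
\end{proof}

\subsubsection{Starting the decrease}

At the scale of one step, the quadratic terms in \eqref{eq:H} disappear. This leads to the following model. To every finite word $w$ over the alphabet $\cI$ we attach a point $X(w)$, values $\phi_i(w)$ and vectors $\gamma_i(w)$, $i\in\cI$. We require $X(\emptyset)=0$, $\phi_i(\emptyset)=0$ and, for all $w,w',i$,
\begin{equation}\label{eq:model}
\begin{gathered}
X(wi)=X(w)-\gamma_i(w),\qquad|\gamma_i(w)|\le\Lambda,\\
\phi_i(w')\le\phi_i(w)+\ip{\gamma_i(w)}{X(w')-X(w)} .
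\end{gathered}
\end{equation}
Put $\phi=\sum_i\pi_i\phi_i$ and $\gamma=\sum_i\pi_i\gamma_i$. Appending a letter changes each $\phi_i$ by at most $\Lambda^2$. Exchanging $w$ and $w'$ in \eqref{eq:model} and adding gives
\begin{equation}\label{eq:monotone}
\ip{\gamma_i(w)-\gamma_i(w')}{X(w)-X(w')}\le0 ,
\end{equation}
and therefore
\begin{equation}\label{eq:expand}
|X(wi)-X(w'i)|^2\ge|X(w)-X(w')|^2+|\gamma_i(w)-\gamma_i(w')|^2 .
\end{equation}
We write $w_l$ for the prefix of $w$ of length $l$, and $n_i(w)$ for the number of occurrences of $i$ in $w$.

\begin{lemma}\label{l:seed}
Suppose that \eqref{eq:model} holds and $\gamma(\emptyset)\ne0$. There is $c_1>0$ such that, for arbitrarily large $N$, there are a word $w$ and a word $w'$ of length $N$ with
\begin{equation}\label{eq:seed}
\frac1{N^2}\sum_{l<N}\big[\phi(w)-\phi(ww'_l)\big]\ge c_1,\qquad\max_{l\le N}\max_i|n_i(w'_l)-\pi_il|\le N^{3/4}.
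\end{equation}
If $\cI=\cR$ and $\pi$ is uniform, one can take $w$ empty and $w'$ a concatenation of permutations.
\end{lemma}

\begin{proof}
\emph{General weights.} We first show that repeating a suitable letter decreases $\phi$ linearly. Let $i^n$ be the word consisting of $n$ copies of $i$. By \eqref{eq:monotone}, $\ip{\gamma_i(i^{n+1})}{\gamma_i(i^n)}\ge|\gamma_i(i^n)|^2$. So $|\gamma_i(i^n)|$ is nondecreasing, with a limit $\ell_i$. Also $\phi_i(i^n)\le-\sum_{l<n}|\gamma_i(i^l)|^2$ by \eqref{eq:model}. Choose a subsequence of $n$ along which, for all $i,j$,
\[
-X(i^n)/n\to u_i,\qquad\gamma_i(i^n)\to u_i',\qquad\phi_j(i^n)/n\to\chi_{ji}.
\]
Then $|u_i|,|u_i'|,|\gamma_i(\emptyset)|\le\ell_i$ and $\chi_{ii}\le-\ell_i^2$. The pair $(w,w')=(i^n,\emptyset)$ in \eqref{eq:model} gives $\ip{u_i'}{u_i}\ge-\chi_{ii}\ge\ell_i^2$. Hence $u_i'=u_i$ and $\chi_{ii}=-|u_i|^2=-\ell_i^2$. The pairs $(j^n,i^n)$ and $(\emptyset,i^n)$, applied to $\phi_j$, now give
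\begin{equation}\label{eq:chi}
\chi_{ji}\le-\ip{u_j}{u_i},\qquad\chi_{ji}\le-\ip{\gamma_j(\emptyset)}{u_i}.
\end{equation}
Suppose that $\sum_{i,j}\pi_i\pi_j\chi_{ji}\ge0$. Averaging the first inequality shows $\sum_i\pi_iu_i=0$. Averaging the second then shows that it is an equality for all $i,j$. For $j=i$ this means $\ip{\gamma_i(\emptyset)}{u_i}=\ell_i^2$, so $\gamma_i(\emptyset)=u_i$. Thus $\gamma(\emptyset)=0$, a contradiction. Consequently, there are $i$ and $c_2\in(0,\Lambda^2]$ with $\phi(i^n)\le-c_2n$ for infinitely many $n$.

For such an $n$, put $w=i^n$ and $N=\lfloor c_2n/(2\Lambda^2)\rfloor$. Every word $w''$ of length at most $N$ satisfies $\phi(ww'')\le-c_2n/2$ and $|X(ww'')|\le2\Lambda n$. By \eqref{eq:model},
\[
0=\phi(\emptyset)\le\phi(ww'')+|\gamma(ww'')|\,|X(ww'')| ,
\]
so $|\gamma(ww'')|\ge c_3:=c_2/(4\Lambda)$.

Now draw the letters of $w'$ independently from $\pi$. By \eqref{eq:model}, each letter decreases $\phi$ by at least $c_3^2$ in conditional expectation. For $N\ge2$, the first expression in \eqref{eq:seed} therefore has mean at least $c_3^2/4$. It is bounded by $\Lambda^2$, so it is at least $c_1:=c_3^2/8$ with probability at least $c_1/\Lambda^2$. By Kolmogorov's inequality, the second condition in \eqref{eq:seed} fails with probability at most $|\cI|N^{-1/2}$. For large $N$, some $w'$ satisfies both.

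\emph{Permutations.} We first show that $X(\sigma)\neq0$ for some permutation $\sigma$ of $\cR$. Suppose not. Let $i\in\cR$ and let $\tau$ be an ordering of the other letters, so that $X(i\tau)=X(\tau i)=0$. Applying \eqref{eq:expand} along the letters of $\tau$ gives
\[
|X(\tau)|^2=|X(i\tau)-X(\tau)|^2\ge|X(i)|^2+\sum_{\tau'j\text{ prefix of }\tau}|\gamma_j(i\tau')-\gamma_j(\tau')|^2 .
\]
On the other hand, \eqref{eq:expand} gives $|X(i)|=|X(\tau i)-X(i)|\ge|X(\tau)|$. So the sum vanishes. As $i$ and $\tau$ are arbitrary, $\gamma_j(w)$ is unchanged by deleting the first letter of $w$, whenever the letters of $wj$ are distinct. Repeating this gives $\gamma_j(w)=\gamma_j(\emptyset)$ for all such $w$. Then $X(\sigma)=-R\gamma(\emptyset)\ne0$, a contradiction.

Fix $\sigma$ with $X(\sigma)\ne0$ and repeat it periodically. Let $i_n$ be the letters of this sequence and $\bar w_n$ its prefixes, and put $d_n=X(\bar w_{n+R})-X(\bar w_n)$. By \eqref{eq:expand},
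\[
|d_{n+1}|^2\ge|d_n|^2+|d_{n+1}-d_n|^2 .
\]
Since $|d_n|\le R\Lambda$, we conclude that $|d_n|\ge|X(\sigma)|$ and $d_{n+1}-d_n\to0$. Let $\Sigma_k$ be the sum of $\phi_{i_n}(\bar w_n)$ over $kR\le n<(k+1)R$. By \eqref{eq:model},
\[
\Sigma_{k+1}-\Sigma_k\le\sum_{n=kR}^{(k+1)R-1}\ip{\gamma_{i_n}(\bar w_n)}{d_n}=-|d_{kR}|^2+o(1).
\]
For $n$ in this block, $\Sigma_k-R\phi(\bar w_n)$ is bounded uniformly in $k$. Hence $\limsup_n\phi(\bar w_n)/n<0$. So the first condition in \eqref{eq:seed} holds with $w=\emptyset$ and $w'=\bar w_N$, for some $c_1>0$ and all large multiples $N$ of $R$. The maximum in the second condition is at most $1$.
\end{proof}

\subsubsection{From a short decrease to a fixed drop of the loss}

Let $\bb P_{t,\xi}$ denote the law of the iteration started from $\xi$ at time $t$. Under (RR), $t$ is taken to be a multiple of $R$.

\begin{lemma}\label{l:escape}
Use (I) or (RR), and assume \eqref{eq:RM} and $a_{t+1}/a_t\to1$. Let $t_k\to\infty$ and $\xi_k\in\cK_M$ be deterministic sequences with $\inf_k\cG(\xi_k)>0$. Then there is $\eta>0$ such that for infinitely many $k$,
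\[
\bb P_{t_k,\xi_k}\Big(\inf_{t\ge t_k}\cJ(\xi^t)\le\cJ(\xi_k)-\eta\Big)\ge\eta .
\]
\end{lemma}

\begin{proof}
Use the local coordinates at $\xi_k$. For a word $w$, let $x^k(w)$ be the iterate obtained by applying its letters from time $t_k$ on. For fixed $w$ and large $k$ it lies in the ball of \eqref{eq:H}, and the quantities
\[
x^k(w)/a_{t_k},\qquad\tilde f_i(x^k(w))/a_{t_k},\qquad g_i(x^k(w))
\]
are bounded in $k$. There are countably many words, so we may pass to a subsequence along which all these quantities converge. Call the limits $X(w)$, $\phi_i(w)$ and $\gamma_i(w)$. Since $a_{t_k}\to0$ and $a_{t_k+n}/a_{t_k}\to1$ for every $n$, the inequalities \eqref{eq:H} turn into \eqref{eq:model}. Moreover, $|\gamma(\emptyset)|^2\ge c\inf_k\cG(\xi_k)>0$.

Take $c_1$, $N$, $w$ and $w'$ from Lemma~\ref{l:seed}, using its last statement under (RR). The number $N$ will be chosen below, independently of $k$. Let $\mathcal E$ be the event that the indices after time $t_k$ begin with $ww'$. Its probability is positive and does not depend on $k$.

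Let $\xi_k'$ be the point reached after the word $w$. Then $|\xi_k'-\xi_k|_{\xi_k}\to0$ and $\cJ(\xi_k')-\cJ(\xi_k)\to0$, so $\xi_k'\in\cK_{2M}$ for large $k$. We apply Lemma~\ref{l:mono}, with $2M$ in place of $M$, to the run started at $\xi_k'$. The quantities $b_n,s_n,\Theta_n,\delta_n,\sigma_0$ now refer to this run. They are defined through values of $\cJ$, step sizes and indices only. Hence \eqref{eq:seed} implies that on $\mathcal E$, for large $k$,
\[
\Theta_N\ge c_1/2,\qquad s_N\ge Nb_0/2,\qquad\delta_N+b_0\le3N^{3/4}b_0 .
\]

Next we bound the discrepancy of the later indices. Under (I), Doob's inequality and $\sum_{j<n}b_j^2\le b_0s_n$ give
\[
\bb E[\delta_n\mid\mathcal E]\le\delta_N+2|\cI|\sqrt{b_0s_n},\qquad n\ge N .
\]
Under (RR) the same bound holds, because a complete sweep contributes zero to the sums defining $\delta_n$ and an incomplete one at most $b_0$. Comparison with integrals gives
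\[
\sum_{n\ge N}\frac{b_n}{s_{n+1}^2}\le\frac1{s_N},\qquad\sum_{n\ge N}\frac{b_n\sqrt{s_n}}{s_{n+1}^2}\le\frac2{\sqrt{s_N}} .
\]
Therefore $Z=\sum_{n\ge N}b_n(\delta_n+b_0)/s_{n+1}^2$ satisfies $\bb E[Z\mid\mathcal E]\le12|\cI|N^{-1/4}$. By Markov's inequality, $Z\le24|\cI|N^{-1/4}$ with conditional probability at least $1/2$.

Choose $\sigma\in(0,\sigma_0]$ small and $N$ large, so that
\[
C_{2M}\big(2\sigma+24|\cI|N^{-1/4}\big)\le c_1/4 .
\]
Let $n_*$ be the first $n$ with $s_n\ge\sigma$. For large $k$ we have $n_*>N$ and $s_{n_*}\le2\sigma$. Summing Lemma~\ref{l:mono} over $N\le n<n_*$ gives $\Theta_{n_*}\ge c_1/4$ with conditional probability at least $1/2$.

The number $s_{n_*}\Theta_{n_*}$ is a weighted average of the decreases $-\tilde f(x_j)$, $j<n_*$. So one of these iterates has loss at most $\cJ(\xi_k')-c_1\sigma/4$. The lemma follows with $\eta=\min\{c_1\sigma/8,\ \bb P(\mathcal E)/2\}$.
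\end{proof}

\begin{proof}[Proof of claim 3 of Theorems~\ref{t:iid} and~\ref{t:sweep}]
Under (RR), restrict $t$ to multiples of $R$. By the second claims,
\[
O_t=\min\Big\{1,\ \sup_{s\ge t}|\cJ(\xi^s)-\cJ(\xi^t)|\Big\}\to0\quad\text{almost surely}.
\]
The dominated convergence theorem for conditional expectations \cite[Theorem 4.6.10]{Dur} gives $\bb E[O_t\mid\cF_t]\to0$ almost surely. By the Markov property, $\bb E[O_t\mid\cF_t]=\varphi(t,\xi^t)$, where $\varphi(t,\xi)=\bb E_{t,\xi}O_t$ is a deterministic function.

Fix an outcome for which $\cJ(\xi^t)$ converges and $\varphi(t,\xi^t)\to0$. By Lemma~\ref{l:apriori}, all its iterates lie in some $\cK_M$. Suppose that $\cG(\xi^{t_k})$ stays bounded away from zero along a subsequence. Lemma~\ref{l:escape}, applied to the now fixed points $\xi_k=\xi^{t_k}$, gives $\varphi(t_k,\xi^{t_k})\ge\eta^2$ infinitely often. This is a contradiction.
\end{proof}

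\begin{proof}[Proof of Corollary~\ref{c:old}]
Put $\lambda=\max\{\alpha_T,\beta_T\}$, $\alpha=\beta=1/2$ and $a_t=(1+t)^{\kappa-1}$. This sequence satisfies \eqref{eq:RM} and $a_{t+1}/a_t\to1$. Since $\omega_1\ge c\max\{A,B\}$, the steps \eqref{eq:old} obey \eqref{eq:step}. Lemma~\ref{l:descent} then gives $\bb E[\cJ(\xi^{t+1})\mid\cF_t]\le(1+Ca_t^2)\cJ(\xi^t)$, so the loss converges almost surely.

The sets $\cK_M$ are now compact. On any bounded set and for large $t$, the minimum in \eqref{eq:old} is attained by its first term. There the method has the form \eqref{eq:iter} with $W$ replaced by the smooth, positive definite matrix $\omega_1\diag(\mu^{-1}I,\nu^{-1}I)$. By compactness and \eqref{eq:semi}, the inequalities \eqref{eq:H} hold for this matrix too. Lemmas~\ref{l:mono} and~\ref{l:escape} use the matrix only through \eqref{eq:H}, and they follow the run only inside a bounded ball. So the preceding proof applies and gives $\cG(\xi^t)\to0$. On $\cK_M$ this is equivalent to $\nabla\cJ(\xi^t)\to0$.
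\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the loss along ePIE converges and its normalized gradient vanishes without regularization or smoothing, under independent sampling and under random reshuffling. The results concern stationarity and do not assert recovery of the true object. Their constants depend on $d$ and $R$ and have not been optimized.

Several questions remain. For $\lambda=0$, positivity of the intensities is used only to keep $\norm{z^t}\norm{v^t}$ away from zero, and we do not know whether it can be dropped. For a fixed scan order and $\varepsilon=0$, we proved that $\cG^\circ$ vanishes but not that $\cG$ does. Finally, the preconditioner of the regularized engine rPIE \cite{MJL17} depends on the scan position, so that method is not covered by our analysis.

\end{document}
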